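\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\NS}{\operatorname{NS}}
\newcommand{\nor}{\mathrm{nor}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\spe}{\mathrm{sp}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ve}{\varepsilon}

\title{\bf\Large Tight Batch-Size Dependence of the Generalization Error
of SGD with Norm, Coordinate and Spectral Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization bounds of Xiong, Ding, Zuo and Li for stochastic gradient
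descent (SGD) grow from order $1/n$ to order $b/n$ when the mini-batch gradient
is clipped, where $n$ is the sample size and $b$ is the batch size. We ask
whether this factor $b$ is real. The answer depends on the shape of the
clipping. Take a smooth non-convex training loss with no moment condition on
its gradients, a Lipschitz evaluation loss, a bounded sum of step sizes and at
most one pass over the data. The worst-case generalization error is then of
order $b^{1/2}/n$ for norm clipping, $b^{3/4}/n$ for coordinate clipping and
$b/n$ for spectral clipping. More generally, we determine it up to absolute
constants for every gradient variance and every number of passes. The main step
is a dimension-free matrix version of Peres' noise stability theorem, which
loses a logarithm of the noise-to-threshold ratio. We show that this loss is
necessary. The same method shows that resampling one of $b$ independent
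gradients changes the output of $q$ Newton--Schulz orthogonalization steps by
$O(q/\sqrt b)$ in normalized mean square, on average over the batch. This
requires no spectral gap and is also sharp.
\end{abstract}

\noindent\textbf{Keywords:} Generalization error, Gradient clipping, Batch
size, Noise stability, Hankel operator

\section{Introduction}

Let $S=\{X_1,\dots,X_n\}$ consist of independent draws from a distribution
$\mu$, and let $f(x,\theta)$ be a training loss. The gradient of a mini-batch
$M\subset\{1,\dots,n\}$ of size $b$ is
\[
g_M(\theta)=\frac1b\sum_{i\in M}\nabla f(X_i,\theta).
\]
Clipped SGD projects this average onto a bounded convex set before taking a
step. Writing $\theta_k$ for the $k$th iterate, we measure its generalization
error by
\begin{equation}\label{ge}
ge_k(\ell)=\E\Big[\E_X\ell(X,\theta_k)-\frac1n\sum_{i=1}^n\ell(X_i,\theta_k)\Big].
\end{equation}
Here $X\sim\mu$ is a fresh observation, and the evaluation loss $\ell$ may or
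may not equal $f$.

\citet{xiong} bound \eqref{ge} by a flatness term and a trajectory term. Their
trajectory term has order $1/n$ for plain SGD (their Theorem 3) and order $b/n$
for clipped SGD (their Theorem 7). The difference has a simple source. An
observation enters a batch with probability $b/n$. Without clipping it has
weight $1/b$ there. If all we know is that the update is bounded, one
observation might reverse the whole update. A single outlier can certainly do
so, but the factor $b$ is attained only if a typical member of the batch can.
This paper determines when that is possible.

\subsection{Literature Review}

Stability bounds go back to \citet{be}. They were applied to SGD by \citet{hrs}
and refined to on-average model stability by \citet{ly}. For unclipped SGD on
smooth Lipschitz losses, the standard bounds do not depend on the batch size
\citep{nkk}. A Lipschitz evaluation loss that is distinct from the training
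loss is customary in Wasserstein stability analyses \citep{zhu}. The splitting
into flatness and trajectory terms is due to \citet{neu} and \citet{wm}.

Several recent papers treat nonlinear updates. \citet{chen} study clipped and
normalized SGD under heavy tails. Their stability bound for clipped SGD
(Proposition 9) involves the clipping only through its radius. \citet{zly}
treat clipped descent--ascent on convex--concave problems with sufficiently
large thresholds. Updates that act on singular values have become prominent
through Muon \citep{muon}, and \citet{chang} study their stability through
pathwise sensitivity. Deterministic perturbation bounds for such maps pay a
Lipschitz constant, which for the polar factor is of the order of the inverse
of the least singular value \citep{li95}. We know of no earlier result that
identifies the dependence on $b$ for any of the three clipping rules below.

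In one dimension our question is classical. A halfspace on $\{-1,1\}^b$ has
total influence $O(\sqrt b)$, and it has noise sensitivity $O(\sqrt\delta)$ at
noise rate $\delta$ \citep{peres,od}. The corresponding problem for polynomial
thresholds was posed by \citet{gl}; see \citet{kane}. Our matrix argument
borrows two ideas from analysis: rational symbols give Hankel operators of
finite rank, and superpositions of them give operators of trace class
\citep{peller}. Counting dimensions of low-degree polynomials on the cube goes
back at least to \citet{abfr}. The idea of bounding influences by comparing a
multiplication operator with the degree filtration is also not ours. We recall
it from a recent proof of the asymptotic Gotsman--Linial bound, which we
attribute from memory to OpenAI and have not been able to consult. No statement
from that work is used.

\subsection{Contributions and organization of the paper}

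First, we find the largest possible influence of the members of a batch on its
clipped gradient. For spectral clipping, the dependence on the
noise-to-threshold ratio becomes logarithmic, where a Lipschitz estimate is
quadratic. Second, we derive generalization bounds from this and match them by
lower bounds. For the norm clipping studied by \citet{xiong}, the correct
factor is $\sqrt b$. Third, we find the exact order of the influence for
Newton--Schulz orthogonalization.

Section 2 states the results on clipping, and Section 3 treats orthogonalized
updates. Section 4 concludes. All proofs are in Section 5. The letters $c$ and
$C$ denote positive absolute constants.

\section{Main Results}

\subsection{Updating Rules}

Parameters are matrices in $\R^{p\times r}$ with $p\ge r$, so that vectors are
the case $r=1$. We write $\|\cdot\|$ for the Frobenius norm and $d=pr$. For an
odd function $\phi$ and a singular value decomposition
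$g=\sum_j s_j u_jv_j^\top$, put $\phi[g]=\sum_j\phi(s_j)u_jv_j^\top$. Let
$\cl(x)=\max\{-1,\min\{1,x\}\}$.

We compare three rules, each normalized to return a matrix of norm at most $A$.
\begin{itemize}
\item \emph{Norm clipping} is $\psi_\nor(g)=g\min\{1,A/\|g\|\}$.
\item \emph{Coordinate clipping} $\psi_\co$ truncates every entry to
$[-A/\sqrt d,A/\sqrt d]$.
\item \emph{Spectral clipping} is $\psi_\spe(g)=a\cl[g/a]$, with $a=A/\sqrt r$.
\end{itemize}
Each is a Euclidean projection onto a convex set and is therefore
$1$-Lipschitz. On large inputs they give the directions of normalized SGD, sign
SGD and orthogonalized SGD, respectively. For
$\star\in\{\nor,\co,\spe\}$ and a fixed $\theta_0$, the algorithm is
\begin{equation}\label{sgd}
\theta_s=\theta_{s-1}-\eta_s\psi_\star\big(g_{M_s}(\theta_{s-1})\big),
\qquad s=1,\dots,k.
\end{equation}
The batches $M_s$ are independent uniformly random subsets of size $b\le n/2$.
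The steps $\eta_s>0$ are deterministic. We put $T=\sum_s\eta_s$ and call
$\tau=kb/n$ the number of passes.

\subsection{Influence of One Sample on a Clipped Batch}

Suppose that each of the $b$ places in a batch is filled by one of two
candidates, chosen by a fair sign. The batch gradient then has the form
\begin{equation}\label{aff}
g(\ve)=g_0+\sum_{i=1}^b\ve_ig_i,\qquad \ve\in\{-1,1\}^b.
\end{equation}
For a function $F$ on the cube, let $\Delta_iF(\ve)=F(\ve)-F(\ve^{(i)})$, where
$\ve^{(i)}$ has the $i$th sign reversed. The total influence of $F$ is
\[
\Inf(F)=\sum_{i=1}^b\E\|\Delta_iF\|^2 .
\]
For $V\in[0,\infty]$, define
\begin{gather*}
\I_\nor=\min\{V^2,1\},\qquad \I_\co=\min\{V^2,V,\sqrt b\},\\
\I_\spe=\min\big\{V^2,\ \sqrt b\,\log(1+V/\sqrt b),\ b\big\}.
\end{gather*}

\begin{theorem}\label{t1}
Let $g$ have the form \eqref{aff}, with $g_0$ arbitrary and
$\sum_{i\ge1}\|g_i\|^2\le A^2V^2$. In every dimension,
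\begin{align}
\sum_{i=1}^b\E\|\Delta_i\psi_\star(g)\|&\le CA\sqrt{b\,\I_\star}
&&\text{for }\star\in\{\nor,\co,\spe\},\label{i1}\\
\Inf\big(\psi_\star(g)\big)&\le CA^2\,\I_\star
&&\text{for }\star\in\{\co,\spe\}.\label{i2}
\end{align}
For all $b$ and $V$, the bound \eqref{i2} is attained up to an absolute
constant by a function $g(\ve)=h_0+h_1\sum_i\ve_i$. It can be taken scalar for
coordinate clipping, and with $p,r\le2\sqrt b+2$ for spectral clipping.
\end{theorem}

\begin{remark}\label{iid}
The theorem covers a batch of independent gradients with arbitrary laws, one of
which is resampled. To see this, pair each gradient with an independent copy
and condition on the unordered pairs.
\end{remark}

\begin{remark}\label{rperes}
The proof also gives a matrix form of Peres' theorem. Suppose that
$\|g(\ve)\|_\op\le\kappa$ on the cube, with $\kappa\ge1$. If $\ve'$ is obtained
by resampling each sign independently with probability $\delta$, then
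\begin{equation}\label{peres}
\frac1r\,\E\big\|\cl[g(\ve)]-\cl[g(\ve')]\big\|^2\le C\sqrt\delta\,(1+\log\kappa).
\end{equation}
\end{remark}

\subsection{Upper Bound of $ge$}

\noindent\textbf{Condition 1.} The gradient $\nabla f(x,\cdot)$ is
$\beta$-Lipschitz for every $x$.

\smallskip
\noindent\textbf{Condition 2.} The loss $\ell(x,\cdot)$ is $L$-Lipschitz for
every $x$, and $\ell(X,\theta_0)$ is integrable.

\smallskip
\noindent\textbf{Condition 3.} For some $G\in(0,\infty]$, we have
$\E\|\nabla f(X_i,\theta_s)-\nabla f(X_j,\theta_s)\|^2\le G^2$ for all $i,j$
and all $s<k$.

\smallskip
Condition 3 is void when $G=\infty$. In Theorems \ref{t2} and \ref{t3}, the
quantities $\I_\star$ are evaluated at $V=G/(A\sqrt b)$, which compares the
noise of the batch gradient with the clipping radius.

\begin{theorem}\label{t2}
Under Conditions 1--3, each of the three rules satisfies
\begin{equation}\label{u1}
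|ge_k(\ell)|\le Ce^{\beta T}\,\frac{LAT}{n}\sqrt{b\,\I_\star}.
\end{equation}
If the step size is constant, then
\begin{equation}\label{u2}
|ge_k(\ell)|\le Ce^{\beta T}\mathcal R_\star,\qquad
\mathcal R_\star=\frac{LAT\sqrt b}{n}
\Big(\I_\nor+\frac{\I_\star}{1+\tau}\Big)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}
Suppose that $|f|\le c_0$. Let $f_\sigma(x,\theta)=\E f(x,\theta+\sigma Z)$
with $Z$ standard Gaussian, so that $ge_k(f_\sigma)$ is the error of the Type
II perturbed iterate of \citet{xiong}. Their flatness term is
$\xi_k=ge_k(f)-ge_k(f_\sigma)$. Since $f_\sigma$ is $(c_0/\sigma)$-Lipschitz,
norm clipping satisfies
\[
|ge_k(f)|\le|\xi_k|+Ce^{\beta T}\,\frac{c_0AT\sqrt b}{\sigma n}
\]
under Condition 1, with no moment assumption.

Their Theorem 7 has $b$ in place of $\sqrt b$, but it has at most
$(\sum_s\eta_s^2)^{1/2}$ in place of $Te^{\beta T}$. That dependence on the
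steps cannot hold. Take $f(x,\theta)=x\sin\theta$ with a fair sign $x$,
$\theta_0=0$ and $A=1$, and let $\eta\to0$ with $T$ fixed. SGD converges to
gradient flow, so $ge_k(f)\to\E[\bar X\tanh(T\bar X)]>0$, where $\bar X$ is the
sample mean. Their trajectory term tends to zero, while
$\xi_k=(1-e^{-\sigma^2/2})ge_k(f)$. We therefore use none of their bounds.
\end{remark}

\subsection{Lower Bound of $ge$}

\begin{theorem}\label{t3}
Fix one of the three rules, integers $n$, $b\le n/2$ and $k$, a constant step
size, and values of $A$, $L$ and $G$. There are a dimension, a distribution
$\mu$, a linear training loss $f$ and an evaluation loss $\ell$ that satisfy
Conditions 1--3 with $\beta=0$ and for which
\[
ge_k(\ell)\ge c\,\mathcal R_\star .
\]
For norm clipping, $\ell$ can be taken to be a multiple of $f$.
\end{theorem}

\begin{remark}
When $\beta T\le1$, the worst-case error is thus of order $\mathcal R_\star$.
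For at most one pass, it is $LT/n$ times the following quantity, up to absolute
constants.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Clipping & General $G$ & $G=\infty$\\
\hline
Norm & $\min\{G,\ Ab^{1/2}\}$ & $Ab^{1/2}$\\
Coordinate & $\min\{G,\ \sqrt{AG}\,b^{1/4},\ Ab^{3/4}\}$ & $Ab^{3/4}$\\
Spectral & $\min\{G,\ Ab^{3/4}\sqrt{\log(1+G/(Ab))},\ Ab\}$ & $Ab$\\
\hline
\end{tabular}
\end{center}
Only spectral clipping reaches the factor $b$, and it needs $G/A$ to be
exponential in $\sqrt b$. If $G/A$ is polynomial in $b$, it is within a factor
$O(\sqrt{\log b})$ of coordinate clipping. At fixed $T$, all three rules have
the same worst-case order once the steps are spread over $b$ passes.
\end{remark}

\section{Orthogonalized Updates and Their Influence Bounds}

In practice the polar factor of a gradient is approximated by an iteration. Fix
$\delta>0$, and let $\NS_q(g)=Z_q$, where
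\[
Z_0=\frac{g}{\sqrt{\|g\|^2+\delta^2}},\qquad
Z_{j+1}=\tfrac12Z_j\big(3I-Z_j^\top Z_j\big).
\]
This is the classical Newton--Schulz iteration. The map $Z_0\mapsto Z_q$ has
Lipschitz constant $(3/2)^q$, yet the influence grows only linearly in $q$.

\begin{theorem}\label{t4}
For all $b,q\ge1$ and every $g$ of the form \eqref{aff},
\[
\Inf\big(\NS_q(g)\big)\le Cr\min\{q\sqrt b,\ b\}.
\]
For all $b$, $q$ and $\delta$, this is attained up to an absolute constant by
some $g$ with $p,r\le2\sqrt b+2$.
\end{theorem}

\begin{remark}
The difference between the rules is visible after one step, even with
$\ell=f$. Take $k=1$, $b=n/2$, $\theta_0=0$ and $\eta A=1$. The proof of
\eqref{u1} then needs neither Condition 1 nor the factor $e^{\beta T}$. For a
loss that is $O(1)$-Lipschitz on the unit ball, the error is $O(n^{-1/2})$ with
norm clipping and $O(n^{-1/4})$ with coordinate clipping. By Theorem \ref{t4},
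the same proof gives $O(\sqrt q\,n^{-1/4})$ for the update $A\NS_q/\sqrt r$.

Spectral clipping can have an error bounded away from zero for all $n$. In the
notation of Section \ref{slow}, take $G/A$ so large that $\I_\spe=b$, and use
the $1$-smooth loss
$f(x,\theta)=\langle v_x,\theta\rangle-\frac12\|D_x\theta\|^2$. The quadratic
term does not affect the first step, and by \eqref{dx} its generalization error
is at least $c$. Scaling $A$ and all $v_x$ down together, with $\eta A=1$,
leaves $\theta_1$ unchanged and makes the linear term negligible.
\end{remark}

\section{Conclusions}

The batch-size factor in the generalization error of clipped SGD is governed by
the influence of one sample on the clipped average. Without moment assumptions,
its exponent is $1/2$, $3/4$ or $1$, according to whether the norm, the entries
or the singular values are clipped.

The results have the following limits. The generalization bounds match when
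$\beta T$ is bounded, and we do not claim that $e^{\beta T}$ is optimal. For
coordinate and spectral clipping, Theorem \ref{t3} uses a very large dimension
and a non-smooth evaluation loss. We have not determined the exact rate for
these two rules when $\ell=f$. Finally, the proof of Theorem \ref{t4} uses the
concavity of the classical iteration, so it does not cover the tuned
non-monotone polynomials found in implementations of Muon.

\section{Technical Details}

\subsection{Lemmas}

Part (a) of the first lemma is the classical bound for halfspaces. Part (b)
combines it with the random hyperplanes of \citet{gw}.

\begin{lemma}\label{l1}
Let $g$ have the form \eqref{aff}.
\begin{enumerate}
\item[(a)] If $g$ is scalar and $\phi:\R\to[-1,1]$ is nondecreasing, then
$\sum_i\E|\Delta_i\phi(g)|\le2\sqrt b$.
\item[(b)] If $g$ never vanishes, then
$\sum_i\E\|\Delta_i(g/\|g\|)\|\le\pi\sqrt b$.
\item[(c)] Suppose that $\sum_{i\ge1}\|g_i\|^2\le A^2V^2$, that $\|\Psi\|\le A$
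everywhere, and that
\begin{equation}\label{coco}
\|\Psi(z)-\Psi(z')\|^2\le\lambda\langle\Psi(z)-\Psi(z'),z-z'\rangle
\quad\text{for all }z,z'.
\end{equation}
Then $\Inf(\Psi(g))\le4\lambda A^2V$. Inequality \eqref{coco} holds with
$\lambda=1$ for projections onto closed convex sets. It also holds for
$\Psi=\phi[\cdot]$ when $\phi$ is odd, nondecreasing and $\lambda$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After changing signs we may assume $g_i\ge0$ for $i\ge1$. Then
$|\Delta_i\phi(g)|=\ve_i\Delta_i\phi(g)$, so the sum equals
$2\E[\phi(g)\sum_i\ve_i]\le2\sqrt b$.

(b) The distance between two unit vectors $w,w'$ is at most their angle. The
angle equals
$\frac\pi2\E|\sgn\langle Z,w\rangle-\sgn\langle Z,w'\rangle|$ for a standard
Gaussian $Z$. Apply (a) to $\langle Z,g\rangle$ and average over $Z$.

(c) Since $\Delta_ig=2\ve_ig_i$,
\[
\Inf(\Psi(g))\le\lambda\sum_i\E\langle\Delta_i\Psi(g),2\ve_ig_i\rangle
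=4\lambda\,\E\Big\langle\Psi(g),\sum_i\ve_ig_i\Big\rangle\le4\lambda A^2V.
\]
For projections, \eqref{coco} is firm non-expansiveness. For the last claim,
let $H=\left(\begin{smallmatrix}0&z\\z^\top&0\end{smallmatrix}\right)$, whose
image $\phi(H)$ has off-diagonal block $\phi[z]$, and define $H'$ likewise.
Take orthonormal eigenbases $(w_j)$ and $(w'_l)$ of $H$ and $H'$, with
eigenvalues $x_j$ and $x'_l$. Then
\[
w_j^\top\big(\phi(H)-\phi(H')\big)w'_l
=\big(\phi(x_j)-\phi(x'_l)\big)\langle w_j,w'_l\rangle,
\]
and the same identity holds with $\phi$ replaced by the identity map. Summing
the scalar version of \eqref{coco} with weights $\langle w_j,w_l'\rangle^2$
proves the claim.
\end{proof}

For $F:\{-1,1\}^b\to\R^{p'\times r}$, write $F=\sum_U\widehat F(U)\chi_U$,
where $\chi_U=\prod_{i\in U}\ve_i$. Parseval's identity gives
$\Inf(F)=4\sum_U|U|\,\|\widehat F(U)\|^2$. Put
$\|F\|_\infty=\max_\ve\|F(\ve)\|_\op$. We call $F$ \emph{rational of degree at
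most $D$} if $F=PQ^{-1}$, where the entries of $P$ and $Q$ are polynomials of
degree at most $D$ and the $r\times r$ matrix $Q$ is invertible at every point
of the cube.

\begin{lemma}\label{l2}
Suppose that $F=\int F_y\,dy$, where each $F_y$ is rational of degree at most
$D$. Then
\begin{equation}\label{half}
\sum_U\sqrt{|U|}\,\|\widehat F(U)\|^2\le4Dr\,\|F\|_\infty\int\|F_y\|_\infty\,dy.
\end{equation}
In particular,
$\Inf(F)\le16Dr\sqrt b\,\|F\|_\infty\int\|F_y\|_\infty\,dy$.
\end{lemma}

\begin{proof}
Let $\mathcal P_j$ be the space of $\R^r$-valued functions of degree at most
$j$, with the $L^2$ inner product, and let $\mathcal P_j=\{0\}$ for $j<0$. For
$0\le j\le b$, let $\Gamma_j(F)$ be the linear operator that sends
$h\in\mathcal P_j$ to the part of $Fh$ of degree greater than $j$. It is linear
in $F$, and $\|\Gamma_j(F)\|_\op\le\|F\|_\infty$. We estimate
$\sum_j\|\Gamma_j(F)\|_{\rm HS}^2$ in two ways.

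First, write $F_y=PQ^{-1}$. The subspace $Q\mathcal P_{j-D}$ of $\mathcal P_j$
has dimension $\dim\mathcal P_{j-D}$. It lies in the kernel of $\Gamma_j(F_y)$,
because $F_yQh=Ph$ has degree at most $j$ for $h\in\mathcal P_{j-D}$. Hence
\[
\sum_{j=0}^b\operatorname{rank}\Gamma_j(F_y)
\le\sum_{j=0}^b(\dim\mathcal P_j-\dim\mathcal P_{j-D})\le Dr2^b .
\]
The trace norm is at most the rank times the operator norm, and it obeys the
triangle inequality. Since
$\|\Gamma\|_{\rm HS}^2\le\|\Gamma\|_\op\|\Gamma\|_{\rm tr}$, we obtain
\begin{equation}\label{hs}
\sum_{j=0}^b\|\Gamma_j(F)\|_{\rm HS}^2
\le Dr2^b\,\|F\|_\infty\int\|F_y\|_\infty\,dy.
\end{equation}

Second, compute in the orthonormal basis $\chi_Be_l$, using
$F\chi_B=\sum_U\widehat F(U)\chi_{U\triangle B}$. The pair $(U,B)$ contributes
to $\Gamma_j(F)$ exactly when $|B|\le j<|U\triangle B|$. Therefore
\[
\sum_{j=0}^b\|\Gamma_j(F)\|_{\rm HS}^2
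=\sum_U\|\widehat F(U)\|^2\sum_B\big(|U\triangle B|-|B|\big)_+ .
\]
For a uniformly random $B$, the difference $|U\triangle B|-|B|$ is a sum of
$|U|$ independent signs. By Khintchine's inequality its mean absolute value is
at least $\sqrt{|U|}/2$. The inner sum is thus at least $2^b\sqrt{|U|}/4$, and
comparison with \eqref{hs} proves \eqref{half}. The last assertion follows from
$|U|\le\sqrt{b|U|}$.
\end{proof}

\begin{lemma}\label{l3}
For $y>0$, let $Q_y(w)=(w+1+y^2)^2-4w$ and $\rho_y(x)=4xy^2/(\pi Q_y(x^2))$.
Then
\[
\cl(x)=\int_0^\infty\rho_y(x)\,dy,\qquad
|\rho_y(x)|\le\min\{1,\ 1/y,\ 2|x|/y^2\}.
\]
For $Y>0$, the function $\phi_Y=\int_Y^\infty\rho_y\,dy$ is odd, nondecreasing
and $(2/Y)$-Lipschitz. Both $\phi_Y$ and $\cl-\phi_Y$ take values in $[-1,1]$.
\end{lemma}

\begin{proof}
We have $Q_y(x^2)=((x-1)^2+y^2)((x+1)^2+y^2)\ge y^4$, which gives the third
bound. Moreover,
\[
\rho_y(x)=\frac1\pi\big[m_y(x+1)-m_y(x-1)\big],\qquad
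m_y(t)=\frac{t^2}{t^2+y^2}.
\]
The first two bounds follow from $0\le m_y\le1$ and $|m_y'|\le1/y$. The
integral formula follows from $\int_0^\infty m_y(t)\,dy=\pi|t|/2$ and
$\cl(x)=(|x+1|-|x-1|)/2$.

Next, $\int_Y^\infty m_y(t)\,dy=t\arctan(t/Y)$. Its second derivative is
$2Y^3/(t^2+Y^2)^2\in[0,2/Y]$, so $0\le\phi_Y'\le4/(\pi Y)$. The last claim
holds because $\rho_y(x)$ has the sign of $x$.
\end{proof}

The next lemma supplies the extremal example. Its matrix encodes a recurrence
that rotates a plane vector $m$ times, and geometric row weights force the
polar factor to record every intermediate direction. The perturbation step is
the multiplicative bound of \citet{li97}, whose short proof we include.

\begin{lemma}\label{l4}
Let $m\ge1$, $r=2m+1$ and $\Lambda=1001$. There is an affine function
$h(u)=h_0+uh_1\in\R^{(r+1)\times r}$ with $\|h_1\|\le2\Lambda^{2m}\sqrt r$ and
the following properties.
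\begin{enumerate}
\item[(a)] For $|u|\le3m$, all singular values of $h(u)$ are at least $1$, and
$\|h(u)\|\le9\Lambda^{2m}$.
\item[(b)] If $|u|,|u'|\le3m$ and $|u-u'|=2$, then
$\|\cl[h(u)]-\cl[h(u')]\|\ge\sqrt r/40$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the transpose of $h$. Put $t=u/(4m)$, so that $|t|\le3/4$ in the
range of interest. Let $J$ be the rotation of $\R^2$ by $\pi/2$. Define the
$r\times(r+1)$ matrix $B$ by its action on $(v_0,\dots,v_m)\in(\R^2)^{m+1}$:
\[
B(v_0,\dots,v_m)=\Big(\langle e_2,v_0\rangle,\
\big((I-tJ)v_j-2(I+tJ)v_{j-1}\big)_{j=1}^m\Big).
\]
Let $D=2\operatorname{diag}(\Lambda^{r-1},\dots,\Lambda,1)$ and $h(u)^\top=DB$.
The rows of $B$ have norm at most $4$, and those of $\partial_tB$ have norm at
most $\sqrt5$. This gives both norm bounds.

\smallskip
\noindent\emph{Step 1: the Gram--Schmidt factor.}
The two rows of $I-tJ$ are orthogonal and have norm at least $1$, and rows from
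earlier stages do not involve $v_j$. Each row of $B$ is therefore at distance
at least $1$ from the span of the preceding rows. Hence $B=KW$, where $W$ has
orthonormal rows and $K$ is lower triangular with $K_{ii}\ge1$ and
$|K_{il}|\le4$.

The matrix $R=(I-tJ)^{-1}(I+tJ)$ is the rotation by $\alpha=2\arctan t$. Within
the coordinates $v_0,\dots,v_j$, the common kernel of the first $2j+1$ rows is
spanned by $(2^lR^le_1)_{l\le j}$. Let $z_j$ be this vector, normalized and
padded with zeros. For $j\ge1$, let $W_j$ consist of rows $2j$ and $2j+1$ of
$W$. Subtracting the projections onto two successive row spaces gives
\[
W_j^\top W_j=\Pi_j-z_jz_j^\top+z_{j-1}z_{j-1}^\top,
\]
where $\Pi_j$ projects onto the coordinates $v_j$. The $j$th diagonal block of
this matrix is
\[
I-\gamma_j(R^je_1)(R^je_1)^\top,\qquad
\gamma_j=4^j\Big/\sum_{l=0}^j4^l\ge\frac34 .
\]
Use primes for the objects that belong to $u'$. We have
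$1/(2m)\le|\alpha-\alpha'|\le1/m$, so
\[
2\|W_j-W_j'\|\ge\|W_j^\top W_j-W_j'^\top W_j'\|
\ge\frac{3\sqrt2}{4}\,\big|\sin j(\alpha-\alpha')\big|\ge\frac{j}{4m}.
\]
Summing the squares over $j$ gives $\|W-W'\|^2\ge m/192\ge r/24^2$.

\smallskip
\noindent\emph{Step 2: the polar factor.}
Write $DK=(I+E)\tilde D$ with $\tilde D=D\operatorname{diag}(K_{ii})$. The
matrix $E$ is strictly lower triangular, with
$E_{il}=\Lambda^{l-i}K_{il}/K_{ll}$. Summing over its diagonals gives
$\|E\|_\op\le4/(\Lambda-1)=0.004$. Since $\tilde D\succeq2I$, all singular
values of $DB$ exceed $1$. This proves (a).

Let $DK=OP$, with $O$ orthogonal and $P$ positive definite. Then $\cl[DB]=OW$.
Put $E^*=(I+E)^{-\top}-I$ and $N=O^\top-I$. Adding the identities
$P=O^\top(I+E)\tilde D$ and $\tilde D=PO^\top(I+E^*)$ gives
\[
PN+N\tilde D=-O^\top E\tilde D-PO^\top E^* .
\]
Express the rows in an eigenbasis of $P$. Each entry of $N$ is then a convex
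combination of the corresponding entries of $-O^\top E$ and $-O^\top E^*$.
Hence $\|N\|^2\le\|E\|^2+\|E^*\|^2$, and $\|OW-W\|\le0.006\sqrt r$. By Step 1,
\[
\|OW-O'W'\|\ge(1/24-0.012)\sqrt r\ge\sqrt r/40.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\begin{proof}
All three maps satisfy $\|\Delta_i\psi_\star(g)\|\le2\min\{\|g_i\|,A\}$.
Together with Lemma \ref{l1}(c), this gives
\begin{equation}\label{easy}
\Inf(\psi_\star(g))\le4A^2\min\{V^2,V,b\}.
\end{equation}
By the Cauchy--Schwarz inequality, the left side of \eqref{i1} is at most
$\sqrt{b\Inf(\psi_\star(g))}$. In particular, \eqref{i2} implies \eqref{i1} for
the last two rules.

\smallskip
\noindent\emph{Part 1: norm clipping.}
Scale so that $A=1$, and let $w=(w_1,w_2)=(g,1)/\sqrt{\|g\|^2+1}$. Then
$\psi_\nor(g)=w_1/\max\{\|w_1\|,w_2\}$. The denominator is $1$-Lipschitz in
$w$, and it is at least $1/\sqrt2$ and at least $\|w_1\|$. The quotient is
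therefore $2\sqrt2$-Lipschitz in $w$. Lemma \ref{l1}(b) gives
$\sum_i\E\|\Delta_i\psi_\nor(g)\|\le9\sqrt b$. With \eqref{easy}, this proves
\eqref{i1}.

\smallskip
\noindent\emph{Part 2: coordinate clipping.}
Each entry changes by at most $2A/\sqrt d$. By Lemma \ref{l1}(a), it
contributes at most $4A^2\sqrt b/d$ to the total influence. Sum over the
entries and use \eqref{easy}.

\smallskip
\noindent\emph{Part 3: spectral clipping.}
Scale so that $A=\sqrt r$, which makes $\psi_\spe=\cl[\cdot]$. If
$V\le\sqrt b$ or $V=\infty$, then \eqref{easy} suffices. Otherwise put
$Y=V/\sqrt b>1$, and use Lemma \ref{l3} to write
\[
\cl[g]=F+\phi_Y[g],\qquad F=\int_0^Y\rho_y[g]\,dy,\qquad
\rho_y[g]=\frac{4y^2}{\pi}\,g\,Q_y(g^\top g)^{-1}.
\]
Each $\rho_y[g]$ is rational of degree at most $4$, with
$\|\rho_y[g]\|_\infty\le\min\{1,1/y\}$. Also $\|F\|_\infty\le1$. Lemma \ref{l2}
and Lemma \ref{l1}(c) give, respectively,
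\[
\Inf(F)\le64r\sqrt b\,(1+\log Y),\qquad
\Inf(\phi_Y[g])\le8rV/Y=8r\sqrt b .
\]
Hence $\Inf(\cl[g])\le Cr\sqrt b\log(1+Y)$. With \eqref{easy}, this proves
\eqref{i2}.

\smallskip
\noindent\emph{Part 4: sharpness.}
We keep the clipping threshold equal to $1$. The quantities $\I_\star$ are
constant for large $V$, so we may assume $0<V<\infty$. Let $u=\sum_i\ve_i$. We
use the standard binomial estimate
\begin{equation}\label{bin}
\mathbb P(|u|\le w)\ge c\min\{1,w/\sqrt b\}\qquad(w\ge1).
\end{equation}

First take the scalar example $g=\lambda u$, with $\lambda=\min\{V/\sqrt b,1\}$.
When $|u|\le1/\lambda$, at least half of the sign reversals change
$\cl(\lambda u)$ by at least $\lambda$. These are the reversals that move $u$
toward zero, or all reversals if $u=0$. By \eqref{bin},
\[
\Inf(\cl(\lambda u))\ge c\min\{b\lambda^2,\lambda\sqrt b\}=c\,\I_\co .
\]
Since $|u|\ge\sqrt b/2$ with probability at least $3/16$, this example also
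satisfies
\begin{equation}\label{lev1}
\E[\ve_1\cl(\lambda u)]=\frac1b\E[u\cl(\lambda u)]\ge c\sqrt{\I_\nor/b}.
\end{equation}

If $V<2\Lambda^2\sqrt b$, then $\I_\spe\le C\I_\co$, and the scalar example
serves for spectral clipping too. Otherwise let $m\ge1$ be the largest integer
with $m\le\sqrt b$ and $2\Lambda^{2m}\sqrt b\le V$, and take $g=h(u)$ from
Lemma \ref{l4}. Then $b\|h_1\|^2\le rV^2$. When $|u|\le m$, every sign reversal
moves $\cl[g]$ by at least $\sqrt r/40$. By \eqref{bin},
\[
\Inf(\cl[g])\ge c\,rm\sqrt b\ge c'r\,\I_\spe .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{peres}]
For $\kappa\ge1$ we have
\begin{equation}\label{mass}
\int_0^\infty\min\{1,1/y,2\kappa/y^2\}\,dy=2+\log(2\kappa).
\end{equation}
Thus, for $F=\cl[g]$, the left side of \eqref{half} is at most
$16r(2+\log2\kappa)$. Now use
$\E\|F(\ve)-F(\ve')\|^2=2\sum_U(1-(1-\delta)^{|U|})\|\widehat F(U)\|^2$ and
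$1-(1-\delta)^{|U|}\le\sqrt{\delta|U|}$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\begin{proof}
Write $\psi=\psi_\star$. Choose $i$ uniformly from $\{1,\dots,n\}$,
independently of $S$ and the batches. If $i\notin M_s$, put $M_s'=M_s$.
Otherwise obtain $M_s'$ by replacing $i$ with a fresh uniform index outside
$M_s$. Let $\theta_s'$ be the run of \eqref{sgd} with these batches. It never
uses $X_i$, so $\theta'_k$ is independent of $X_i$. The function
$\theta\mapsto\E_X\ell(X,\theta)-\ell(X_i,\theta)$ is $2L$-Lipschitz and has
mean zero at $\theta'_k$. Hence
\[
|ge_k(\ell)|\le2L\,\E\|\theta_k-\theta'_k\|.
\]

Put $e_s=\psi(g_{M_s}(\theta_{s-1}))-\psi(g_{M_s'}(\theta_{s-1}))$. The map
$\psi\circ g_{M'_s}$ is $\beta$-Lipschitz, so
\[
\|\theta_s-\theta_s'\|\le\Big\|\sum_{t\le s}\eta_te_t\Big\|
+\beta\sum_{t\le s}\eta_t\|\theta_{t-1}-\theta'_{t-1}\|.
\]
Taking expectations and applying the discrete Gronwall inequality gives
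\begin{equation}\label{gron}
|ge_k(\ell)|\le2Le^{\beta T}\max_{s\le k}\E\Big\|\sum_{t\le s}\eta_te_t\Big\|.
\end{equation}

\noindent\emph{Part 1: the size of $e_s$.}
The triple $(i,M_s,M_s')$ is independent of $(S,\theta_{s-1})$. Condition on
the latter, and put $v_j=\nabla f(X_j,\theta_{s-1})$. With probability $1-b/n$
we have $i\notin M_s$ and $e_s=0$. Otherwise $(M_s,M_s')$ is a uniformly random
pair of $b$-sets that differ in one element.

Since $2b\le n$, such a pair can be generated in three stages. Draw distinct
indices $j_1^\pm,\dots,j_b^\pm$ uniformly. Select one index from each pair by
fair signs $\ve$. Finally, reverse one uniformly chosen sign. Given the
indices, the batch gradient has the form \eqref{aff} with
$g_l=(v_{j_l^+}-v_{j_l^-})/(2b)$. Therefore
\[
\E\|e_s\|^\gamma=\frac1n\,\E\sum_{l=1}^b\|\Delta_l\psi(g)\|^\gamma
\qquad(\gamma=1,2).
\]
Condition 3 gives $\E\sum_l\|g_l\|^2\le A^2V^2$. Each $\I_\star$ is a
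nondecreasing concave function of $V^2$. Theorem \ref{t1} and Jensen's
inequality now yield
\begin{equation}\label{es}
\E\|e_s\|\le\frac{CA\sqrt{b\,\I_\star}}{n},\qquad\text{and}\qquad
\E\|e_s\|^2\le\frac{CA^2\I_\star}{n}\quad\text{if }\star\ne\nor .
\end{equation}
The first bound and \eqref{gron} prove \eqref{u1}. This also proves \eqref{u2}
when $\star=\nor$ or $\tau\le1$.

\smallskip
\noindent\emph{Part 2: the conditional mean of $e_s$.}
The following estimate is a vector form of a subsampling inequality used by
\citet{blanc}. Let $\bar e_s$ be the conditional mean of $e_s$ given $S$, $i$
and all earlier batches of both runs. Put $\Phi(M)=\psi(g_M(\theta_{s-1}))$ and
$\alpha=b/n\le1/2$. Given $i$, the set $M_s'$ is uniform among the $b$-sets
that avoid $i$. Thus
\[
\bar e_s=\E_M\Phi-\E_M[\Phi\mid i\notin M]
=\frac{\E_M\big[\Phi\,(\mathbf 1_{i\in M}-\alpha)\big]}{1-\alpha}.
\]
The covariance matrix of $(\mathbf 1_{j\in M})_{j\le n}$ has operator norm
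$\alpha(n-b)/(n-1)\le\alpha$. Applying Bessel's inequality to each entry of
$\Phi$ gives
\[
\sum_{j=1}^n\big\|\E_M[\Phi\,(\mathbf 1_{j\in M}-\alpha)]\big\|^2
\le\alpha\Var_M\Phi,
\qquad \Var_M\Phi:=\E_M\|\Phi-\E_M\Phi\|^2 .
\]
Since $\psi$ is bounded and $1$-Lipschitz, we have
$\Var_M\Phi\le\min\{A^2,\Var_Mg_M\}$. Condition 3 gives
$\E\Var_Mg_M\le G^2/b$. Averaging over $i$, we obtain
\[
\E\|\bar e_s\|^2\le4bA^2\I_\nor/n^2 .
\]
The terms $e_s-\bar e_s$ are martingale differences. For $\star\ne\nor$,
\eqref{es} therefore gives
\[
\E\Big\|\sum_{t\le s}\eta_te_t\Big\|
\le\frac{2AT\sqrt{b\,\I_\nor}}{n}
+CA\Big(\frac{\I_\star}{n}\sum_{t=1}^k\eta_t^2\Big)^{1/2}.
\]
With constant steps, $\sum_t\eta_t^2=T^2b/(\tau n)$. Substitution in
\eqref{gron} proves \eqref{u2} for $\tau>1$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}\label{slow}

\begin{proof}
We may assume $G<\infty$, because $\mathcal R_\star$ is constant for large $G$.
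Let $\mu$ be uniform on $\{1,\dots,N\}$ with $N=n^2$. The observations are
distinct with probability at least $1/2$. Take $\theta_0=0$ and
\[
f(x,\theta)=\langle v_x,\theta\rangle,\qquad
\ell(x,\theta)=-L\|D_x\theta\|.
\]
The $D_x$ will be orthogonal projections such that $D_x\theta_k=0$ whenever
$x\notin S$. In every realization, the quantity inside the expectation in
\eqref{ge} is then at least
\begin{equation}\label{gap}
L\Big(\frac1n-\frac1N\Big)\sum_{i=1}^n\|D_{X_i}\theta_k\|
\ge\frac{L}{2n}\sum_{i=1}^n\|D_{X_i}\theta_k\|\ge0 .
\end{equation}
It suffices to bound $\E\|D_{X_i}\theta_k\|$ from below for a fixed sample with
distinct observations.

For a set $U$ of indices, let $N_U$ count the batches that contain $U$, and put
$N_i=N_{\{i\}}$. The variable $N_i$ is binomial with mean $\tau$, and
$\eta\tau=Tb/n$. H\"older's inequality gives
\begin{equation}\label{hold}
\E\sqrt{N_i}\ge\frac{(\E N_i)^{3/2}}{(\E N_i^2)^{1/2}}
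\ge\frac{\tau}{\sqrt{1+\tau}} .
\end{equation}

\noindent\emph{Part 1: norm clipping.}
In $\R^N$, let $v_x$ be $G/2$ times the $x$th basis vector, and let $D_x$
project onto that coordinate. Then
\[
\|D_{X_i}\theta_k\|=\eta N_i\min\{G/(2b),A/\sqrt b\},
\]
whose mean is at least $(AT/2n)\sqrt{b\,\I_\nor}$. This proves the bound. The
iterates have nonpositive coordinates, so $\ell$ may be replaced by $(2L/G)f$.

\smallskip
\noindent\emph{Part 2: coordinate and spectral clipping.}
Take one of the examples $h(u)=h_0+uh_1$ from Part 4 of the proof of Theorem
\ref{t1}, with $V/2$ in place of $V$. Let $r_0$ be its number of columns. The
parameter will have one block $\theta^\omega$ of the size of $h$ for each
$\omega\in\{-1,1\}^N$. For spectral clipping, these blocks lie along the
diagonal of a matrix. For coordinate clipping, $h$ is scalar and the blocks are
the entries of a vector. In both cases clipping acts block by block, with
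threshold $a=A/\sqrt{r_02^N}$.

Define
\[
v_x^\omega=a(h_0+b\,\omega_xh_1),\qquad
(D_x\theta)^\omega=\tfrac12\big(\theta^\omega-\theta^{\omega^{(x)}}\big),
\]
with all entries outside the blocks set to zero. Condition 3 holds because
\[
\|v_x-v_{x'}\|^2\le4A^2b^2\|h_1\|^2/r_0\le A^2bV^2=G^2 .
\]
The block $\theta_k^\omega$ depends only on the signs $\omega_{X_i}$, so
$D_x\theta_k=0$ for $x\notin S$.

Let $F(\ve)=\cl[h(\sum_i\ve_i)]$. By symmetry, its Fourier coefficient at $U$
depends only on $|U|$; call it $F_{|U|}$. The clipped gradient of a batch $M$
has blocks $aF((\omega_{X_i})_{i\in M})$. Hence
\[
\theta_k^\omega=-\eta a\sum_{|U|\le b}N_UF_{|U|}\prod_{j\in U}\omega_{X_j}.
\]
The projection $D_{X_i}$ keeps the terms with $i\in U$. By Parseval's identity,
\begin{equation}\label{dx}
\|D_{X_i}\theta_k\|^2=\frac{\eta^2A^2}{r_0}\sum_{U\ni i}N_U^2\|F_{|U|}\|^2
\ge\frac{\eta^2A^2}{r_0}
\max\Big\{N_i^2\|F_1\|^2,\ N_i\frac{\Inf(F)}{4b}\Big\}.
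\end{equation}
The first bound keeps only $U=\{i\}$. The second uses $N_U^2\ge N_U$ and the
identity $\sum_{U:\,i\in U\subset M}\|F_{|U|}\|^2=\Inf(F)/(4b)$, valid for
every batch $M$ that contains $i$.

With the scalar example, the first bound in \eqref{dx}, together with
\eqref{lev1} and \eqref{gap}, gives
\[
ge_k(\ell)\ge c\,\frac{LAT}{n}\sqrt{b\,\I_\nor}.
\]
With the example for which $\Inf(F)\ge cr_0\I_\star$, the second bound and
\eqref{hold} give
\[
ge_k(\ell)\ge c\,\frac{LAT}{n}\sqrt{\frac{b\,\I_\star}{1+\tau}}.
\]
The larger of these two bounds is at least a constant multiple of
$\mathcal R_\star$.
\end{proof}

\subsection{Proof of Theorem \ref{t4}}

\begin{proof}
\emph{Part 1: upper bound.}
Let $\phi$ be the $q$-fold iterate of $P(x)=(3x-x^3)/2$, so that
$\NS_q(g)=\phi[Z_0]$. On $[0,1]$ the function $\phi$ is increasing and concave,
with $\phi(0)=0$, $\phi(1)=1$, $\phi'(0)=(3/2)^q$ and $\phi'(1)=0$. In
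particular $\|\NS_q(g)\|\le\sqrt r$, which gives the bound $4rb$.

Integration by parts shows that
\[
\phi(x)=\int_0^1\cl(x/t)\,\varpi(dt)\quad(0\le x\le1),\qquad
\varpi(dt)=-t\phi''(t)\,dt.
\]
Setting $x=1$ shows that $\varpi$ is a probability measure. Moreover
$\int t^{-1}\varpi(dt)=(3/2)^q$, so Jensen's inequality gives
$\int\log(1/t)\,\varpi(dt)\le q$. Total influence is convex. It therefore
suffices to prove, for $0<t\le1$ and $F=\cl[Z_0/t]$, that
\begin{equation}\label{nst}
\Inf(F)\le Cr\sqrt b\,\big(1+\log(1/t)\big).
\end{equation}

The normalization in $Z_0$ involves a square root, which we remove by tensoring
with a unit vector. Let $\tilde g$ be the column vector that lists the entries
of $g$ followed by $\delta$. Put $\nu=\|\tilde g\|$ and $w=\tilde g/\nu$. Then
$F\otimes w=\int_0^\infty\rho_y[Z_0/t]\otimes w\,dy$, and
\[
\rho_y[Z_0/t]\otimes w=\frac{4y^2}{\pi t}\,\nu^2(g\otimes\tilde g)
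\Big[\nu^4Q_y\Big(\frac{g^\top g}{t^2\nu^2}\Big)\Big]^{-1}.
\]
Since $\nu^2$ is a quadratic polynomial in $\ve$, this function is rational of
degree at most $4$. It still has $r$ columns, and tensoring with $w$ preserves
singular values. Lemmas \ref{l2} and \ref{l3}, with \eqref{mass} at
$\kappa=1/t$, give
\[
\Inf(F\otimes w)\le64r\sqrt b\,\big(2+\log(2/t)\big).
\]
Finally, $\|\Delta_iF\|\le\|\Delta_i(F\otimes w)\|+\sqrt r\,\|\Delta_iw\|$, and
Lemma \ref{l1}(b) gives $\Inf(w)\le2\pi\sqrt b$. This proves \eqref{nst}.

\smallskip
\noindent\emph{Part 2: sharpness.}
Let $u=\sum_i\ve_i$ and $g=\max\{1,\delta\}h(u)$, with $h$ from Lemma \ref{l4}.
For $|u|\le3m$, the singular values of $Z_0$ are at least $\Lambda^{-2m}/13$.
We have $P(x)\ge11x/8$ on $[0,1/2]$ and $1-P(x)\le\frac34(1-x)$ on $[1/2,1]$.
Hence there is an absolute constant $C_0$ such that $q\ge C_0m$ implies
\[
\|\NS_q(g)-\cl[h(u)]\|\le\sqrt r/200\qquad(|u|\le3m).
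\]
If $q\ge C_0$, take $m=\lfloor\min\{q/C_0,\sqrt b\}\rfloor$. Lemma \ref{l4}(b)
and \eqref{bin} give $\Inf(\NS_q(g))\ge crm\sqrt b$, as required. If $q<C_0$,
take the scalar function $g=\lambda(u+1/2)$ with $\lambda$ large. As
$\lambda\to\infty$, the output $\NS_q(g)$ tends to $\sgn(u+1/2)$, whose total
influence is at least $c\sqrt b$.
\end{proof}

\end{document}
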